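# A short proof of the Kalai-Smorodinsky theorems for bi-objective combinatorial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bi-objective combinatorial optimization (BOCO) problems with a finite feasible set and integer objectives. Nguyen, Nguyen and Nguyen [11] showed that such a problem has one or two Kalai-Smorodinsky (KS) solutions, provided the two normalizing ranges are nonzero, and they characterized these solutions. They also showed that the solutions can be found in weakly polynomial time when weighted sum and augmented $\epsilon$-constraint subproblems are polynomially solvable. Their method has a weighted sum phase followed by two $\epsilon$-constraint searches.

We give (i) a proof of the characterization in a few lines, and (ii) a short proof of the complexity result by a single bisection. Once each objective has been minimized separately, the bisection yields all KS solutions after at most $\lceil\log_2 Q_{\max}\rceil+2$ augmented $\epsilon$-constraint subproblems, where $Q_{\max}$ is the range of the second objective. Supported solutions and convexity play no role.

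**Keywords:** Bi-Objective Combinatorial Optimization, Kalai-Smorodinsky solution, Binary Search

## 1 Introduction

Bi-Objective Combinatorial Optimization (BOCO) deals with two competing objectives over a finite set, such as the spanning trees of a graph or the feasible packings of a knapsack. The Pareto front can be very large, so one wants a rule that selects a few balanced points and can be evaluated without listing the front.

Bargaining theory offers such a rule. Kalai and Smorodinsky [7] give two players the same fraction of their best possible gains. Nagahisa and Tanaka [10] extended the rule to finite sets, and Hougaard and Tvede [6] to nonconvex ones. In optimization terms, the extended rule minimizes a weighted Tchebycheff distance to the Utopia point. This scalarization goes back to Bowman [1]. It was used for bi-objective integer programs by Ralphs, Saltzman and Wiecek [12], and its approximability was studied by Büsing et al. [2]. Ehrgott and Skriver [3] treated the related bi-objective min-max problem with a two-phase method.

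Nguyen, Nguyen and Nguyen [11] defined KS solutions on the full Pareto front of a BOCO problem. Their main result has two parts. The structural part (their Theorem 1) locates the KS solutions among two efficient solutions, one on each side of the Utopia-Nadir line. The algorithmic part (their Theorem 7) gives weakly polynomial running time when the scalarized subproblems are polynomially solvable. Its proof adapts the two-phase method of Ulungu and Teghem [13]. A search over weights isolates two neighboring supported solutions, and two searches over $\epsilon$ then find the two candidates, one at a time.

Our proof rests on the following observation. Suppose that two consecutive integer budgets on the second objective produce solutions on opposite sides of the line. Every efficient solution either respects the smaller budget or uses at least the larger one, so none lies between the two solutions. A single sign change therefore certifies both candidates. Bisection finds a sign change without any monotonicity argument or preliminary phase.

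The tools are not new. The definitions, the subproblem, and the idea of bisecting on $\epsilon$ according to the side of the line come from Phase II of [11], the closest earlier work. The $\epsilon$-constraint method is due to Haimes, Lasdon and Wismer [4], and augmented versions appear in Mavrotas [9]. Binary search on a budget is standard in bicriteria optimization [8], and the box algorithm of Hamacher, Pedersen and Ruzika [5] halves regions with lexicographic $\epsilon$-constraint problems. Lemma 1 below is the familiar ordering of a bi-objective front, which also underlies Lemma 1 of [11].

This paper makes two contributions, both for integer objectives with nonzero ranges. (i) We derive the *structural theorem* directly from that ordering. (ii) We prove the *algorithmic theorem* from one loop invariant, under a hypothesis implied by that of [11]. The larger saving is in (ii). No result of the cited papers is used in the proofs.

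Section 2 defines and characterizes KS solutions. Section 3 gives the algorithm and its analysis. Section 4 contains an example and a comparison of the proofs, and Section 5 concludes.

## 2 Kalai-Smorodinsky solution(s) for BOCO

### 2.1 Preliminaries

Let $\mathcal X$ be finite and nonempty, and let $f_1,f_2:\mathcal X\to\mathbb Z$ be objectives to be minimized. A maximized objective is handled by changing its sign. As in [11], fix any minimizers $x_1^*$ of $f_1$ and $x_2^*$ of $f_2$, and put

$$P(x)=f_1(x)-f_1(x_1^*),\qquad Q(x)=f_2(x)-f_2(x_2^*),\qquad P_{\max}=P(x_2^*),\qquad Q_{\max}=Q(x_1^*).$$

Solutions are identified with their objective values. They form a finite set

$$\mathcal D=\{(P(x),Q(x)):x\in\mathcal X\}\subset\mathbb Z_{\ge0}^2,$$

which contains $(0,Q_{\max})$ and $(P_{\max},0)$. We write $P(z)$ and $Q(z)$ for the coordinates of $z\in\mathcal D$.

A solution *dominates* a different solution if it is at most as large in both coordinates. A solution is *efficient* if no solution dominates it, and $\mathcal S$ denotes the set of efficient solutions.

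If $P_{\max}=0$ or $Q_{\max}=0$, then $\mathcal S=\{(0,0)\}$. There is then nothing to select, and the ratios below are undefined. We therefore assume $P_{\max},Q_{\max}\ge1$.

### 2.2 Definition of KS solution(s)

For $z\in\mathcal D$, let

$$\rho_P(z)=\frac{P(z)}{P_{\max}},\qquad \rho_Q(z)=\frac{Q(z)}{Q_{\max}},\qquad \delta(z)=\rho_P(z)-\rho_Q(z).$$

The *Utopia-Nadir line* is the line $\delta=0$.

**Definition 1** (KS solution [11]) A *KS solution* is a minimizer of $\mu=\max\{\rho_P,\rho_Q\}$ over $\mathcal S$.

### 2.3 Characterization of KS solution(s)

We need one property of the Pareto front.

**Lemma 1.** *Let $z,z'\in\mathcal S$ be distinct. If $P(z')\ge P(z)$, then $\delta(z')>\delta(z)$. If $Q(z')\ge Q(z)$, then $\delta(z')<\delta(z)$.*

*Proof* If $P(z')\ge P(z)$, then $Q(z')<Q(z)$, since $z$ does not dominate $z'$. Hence $\delta(z')>\delta(z)$. The second claim is symmetric. □

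Let $\mathcal S^+=\{z\in\mathcal S:\delta(z)\ge0\}$ and $\mathcal S^-=\{z\in\mathcal S:\delta(z)\le0\}$. The first set contains the efficient solution with $Q=0$, and the second contains the one with $P=0$. By Lemma 1, $\delta$ is injective on $\mathcal S$, so the following points are well defined.

**Definition 2** Let $z^+$ minimize $\delta$ over $\mathcal S^+$, and let $z^-$ maximize $\delta$ over $\mathcal S^-$.

These are the points $(P^+,Q^+)$ and $(P^-,Q^-)$ of [11]. The next statement is Theorem 1 of that paper.

**Theorem 1** *The set of KS solutions is*

$$\begin{cases}\{z^+\}&\text{if }\rho_P(z^+)<\rho_Q(z^-),\\ \{z^-\}&\text{if }\rho_P(z^+)>\rho_Q(z^-),\\ \{z^+,z^-\}&\text{if }\rho_P(z^+)=\rho_Q(z^-).\end{cases}$$

*In particular, there is at least one KS solution and there are at most two.*

*Proof* Since $\mathcal S$ is finite and nonempty, a KS solution exists. Let $z$ be any KS solution, and suppose $z\in\mathcal S^+$. On $\mathcal S^+$ we have $\mu=\rho_P$, so every other $z'\in\mathcal S^+$ has $P(z')\ge P(z)$, and hence $\delta(z')>\delta(z)$ by Lemma 1. Thus $z=z^+$. Symmetrically, $z\in\mathcal S^-$ gives $z=z^-$. The KS solutions are therefore found by comparing $\mu(z^+)=\rho_P(z^+)$ with $\mu(z^-)=\rho_Q(z^-)$. □

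## 3 A one-phase method for finding KS solution(s)

By Theorem 1, it suffices to compute $z^+$ and $z^-$.

### 3.1 Identifying both candidates in one search

We use the augmented $\epsilon$-constraint problem of [11], for integers $0\le\epsilon<Q_{\max}$:

$$\min\Big\{P+\frac{Q}{Q_{\max}}\ :\ (P,Q)\in\mathcal D,\ Q\le\epsilon\Big\}.\tag{$\mathcal P(\epsilon)$}$$

For an integer $0\le\epsilon\le Q_{\max}$, let $L(\epsilon)$ be the lexicographically smallest point of $\{(P,Q)\in\mathcal D:Q\le\epsilon\}$, comparing $P$ first. This set is nonempty because it contains $(P_{\max},0)$.

**Lemma 2.** *The point $L(\epsilon)$ is efficient and is obtained by solving one problem $\mathcal P(\cdot)$.*

*Proof* A point dominating $L(\epsilon)$ would satisfy $Q\le\epsilon$ and be lexicographically smaller, so there is none. For $\epsilon<Q_{\max}$, the objective of $\mathcal P(\epsilon)$ has integer part $P$ and fractional part $Q/Q_{\max}$, so its unique minimizer is $L(\epsilon)$. Finally, $L(Q_{\max})$ is the lexicographically smaller of $L(Q_{\max}-1)$ and $(0,Q_{\max})$. □

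**Algorithm 1** Determine $z^+$ and $z^-$

**Input:** A BOCO problem and the values $P_{\max},Q_{\max}\ge1$.
**Output:** The pair $(z^+,z^-)$.
**Early exit:** Whenever an evaluation of $L$ gives a point $w$ with $\delta(w)=0$, return $(w,w)$.

1. $\ell\leftarrow0$, $\ h\leftarrow Q_{\max}$, $\ u\leftarrow L(\ell)$, $\ v\leftarrow L(h)$
2. **while** $h-\ell>1$ **do**
3. &emsp; $m\leftarrow\lfloor(\ell+h)/2\rfloor$, $\ w\leftarrow L(m)$
4. &emsp; **if** $\delta(w)>0$ **then** $(\ell,u)\leftarrow(m,w)$ **else** $(h,v)\leftarrow(m,w)$
5. **return** $(u,v)$

### 3.2 Proof of correctness and complexity

**Theorem 2** *Algorithm 1 returns $(z^+,z^-)$ after solving at most $\lceil\log_2Q_{\max}\rceil+2$ problems $\mathcal P(\epsilon)$.*

*Proof* Each pass has $\ell<m<h$ and replaces $h-\ell$ by at most $\lceil(h-\ell)/2\rceil$. There are thus at most $\lceil\log_2Q_{\max}\rceil$ passes, and Lemma 2 gives the count.

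An efficient point with $\delta=0$ equals both $z^+$ and $z^-$, so an early exit is correct. Suppose that none occurs. Then the algorithm maintains

$$u=L(\ell),\qquad v=L(h),\qquad \delta(u)>0>\delta(v).$$

This holds after line 1 because $L(0)$ has $Q=0$ and $L(Q_{\max})$ has $P=0$, and line 4 preserves it.

At the end, $h=\ell+1$. Let $z\in\mathcal S\setminus\{u,v\}$. Since $Q(z)$ is an integer, there are two cases.

- If $Q(z)\le\ell$, then $P(z)\ge P(u)$ by the definition of $L(\ell)$. Lemma 1 gives $\delta(z)>\delta(u)$.
- If $Q(z)\ge h$, then $Q(z)\ge Q(v)$. Lemma 1 gives $\delta(z)<\delta(v)$.

So $\delta(u)$ is the least nonnegative value of $\delta$ on $\mathcal S$, and $\delta(v)$ is the greatest nonpositive one. That is, $u=z^+$ and $v=z^-$. □

For the running time, we adopt the convention that a solver returns an optimal $x$ together with its two objective values.

**Hypothesis 1** Each of $f_1$ and $f_2$ can be minimized over $\mathcal X$ in polynomial time, and $\mathcal P(\epsilon)$ can be solved in polynomial time.

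The hypothesis of [11] asks for polynomial algorithms for $\mathcal P(\epsilon)$ and for all weighted sum problems $\min\,(1-\alpha)P+\alpha Q$ with $\alpha\in[0,1]$. Ours uses only $\alpha=0$ and $\alpha=1$, so the next statement contains Theorem 7 of [11].

**Theorem 3** *Under Hypothesis 1, all KS solutions can be computed in weakly polynomial time.*

*Proof* Compute $x_1^*$ and $x_2^*$. This gives $P_{\max}$ and $Q_{\max}$ in polynomial time, so $\log_2Q_{\max}$ is polynomial in the input size. Run Algorithm 1 and make the comparison in Theorem 1. By Theorem 2, this takes $\mathcal O(1+\log Q_{\max})$ solver calls and arithmetic operations, all on numbers of polynomial length. □

**Remark 1** (Choice of the Nadir point) The proofs hold for any choice of $x_1^*$ and $x_2^*$. The point $(P_{\max},Q_{\max})$ is the exact Nadir point, the componentwise maximum over $\mathcal S$, when both minimizers are efficient. Under the hypothesis of [11], this can be arranged with two more weighted sum problems. Starting from arbitrary minimizers, minimize $(Q_{\max}+1)P+Q$. The point $(0,Q_{\max})$ beats every point with $P\ge1$, so the optimum has $P=0$ and, subject to this, the least $Q$. The other minimizer is treated symmetrically.

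## 4 Example and comparison

### 4.1 An instance with two KS solutions

Let $\mathcal D=\{(0,5),(3,4),(4,3),(5,0)\}$, so that $P_{\max}=Q_{\max}=5$. Algorithm 1 starts from $u=(5,0)$ and $v=(0,5)$. It then evaluates

$$L(2)=(5,0),\qquad L(3)=(4,3),\qquad L(4)=(3,4),$$

and returns $z^+=(4,3)$ and $z^-=(3,4)$. Both have $\mu=4/5$, so the bound of two in Theorem 1 is attained.

Neither point is *supported*, that is, optimal for a weighted sum. Every weighted sum is at least $3$ at both points and at most $5/2$ at one of the two extreme points. A weighted sum phase therefore does not narrow the search on this instance.

### 4.2 Comparison with other arguments

The table shows what replaces each step of [11].

| Step in [11] | Present proof |
|---|---|
| Characterization (Lemma 1, Theorem 1) | Lemma 1, Theorem 1 |
| Search over weights, with a separation bound for breakpoints (Lemma 3, Theorems 2 and 5) | Not needed |
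| Efficiency of the solution of $\mathcal P(\epsilon)$ (Theorem 3) | Integer and fractional parts (Lemma 2) |
| Monotonicity in $\epsilon$ and attainability of all efficient solutions (Lemma 4, Theorem 4) | Not needed |
| Search for $z^+$ (Theorem 6) and a mirrored search for $z^-$ | One search (Theorem 2) |

The Tchebycheff viewpoint suggests another standard route, which is to bisect on the value of $\mu$ over the multiples of $1/(P_{\max}Q_{\max})$. This uses about $\log_2(P_{\max}Q_{\max})$ subproblems and produces one KS solution. A further step is needed to detect a second one, and the pair $(z^+,z^-)$ is not obtained in general. Algorithm 1 needs neither the grid nor a separate treatment of ties.

Two small corrections to [11] arise from the comparison, and neither affects the truth of its main theorems.

- Its Lemma 2 calls $z^+$ and $z^-$ supported. Section 4.1 shows that this word should be dropped.
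- The loop condition $\epsilon_j-\epsilon_i\ge1$ in its Algorithm 2 should be strict. As printed, the loop makes no progress on $\mathcal D=\{(0,1),(1,0)\}$.

We make no claim about practical speed. Weighted sums can be much cheaper than $\mathcal P(\epsilon)$, so the first phase of [11] may still be a useful warm start, and Theorem 2 accommodates it. Every efficient $z$ satisfies $L(Q(z))=z$. Hence any efficient $u,v$ with $\delta(u)>0>\delta(v)$ can replace line 1, with $\ell=Q(u)$ and $h=Q(v)$, where $\ell<h$ by Lemma 1. The same proof then gives both candidates after at most $\lceil\log_2(h-\ell)\rceil$ subproblems.

## 5 Conclusion

For BOCO problems with integer objectives and nonzero ranges, the ordering of the Pareto front gives the existence of KS solutions, the bound of two, and their characterization. One bisection on an integer budget finds both candidates, which gives weakly polynomial running time under Hypothesis 1. As in [11], that time bound is conditional, since $\mathcal P(\epsilon)$ is NP-hard for knapsack and spanning tree problems. The bound on the number of subproblems holds without the hypothesis. Lemma 1 is specific to two objectives, so an extension to three would need a different argument.

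## References

[1] V. J. Bowman. On the relationship of the Tchebycheff norm and the efficient frontier of multiple-criteria objectives. In *Multiple Criteria Decision Making*, volume 130 of *Lecture Notes in Economics and Mathematical Systems*. Springer, 1976.

[2] C. Büsing, K.-S. Goetzmann, J. Matuschke, and S. Stiller. Reference point methods and approximation in multicriteria optimization. arXiv:1207.3165, 2012.

[3] M. Ehrgott and A. J. V. Skriver. Solving biobjective combinatorial max-ordering problems by ranking methods and a two-phases approach. *European Journal of Operational Research*, 147(3):657–664, 2003.

[4] Y. Y. Haimes, L. S. Lasdon, and D. A. Wismer. On a bicriterion formulation of the problems of integrated system identification and system optimization. *IEEE Transactions on Systems, Man, and Cybernetics*, 1(3):296–297, 1971.

[5] H. W. Hamacher, C. R. Pedersen, and S. Ruzika. Finding representative systems for discrete bicriterion optimization problems. *Operations Research Letters*, 35(3):336–344, 2007.

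[6] J. L. Hougaard and M. Tvede. Nonconvex $n$-person bargaining: efficient maxmin solutions. *Economic Theory*, 21:81–95, 2003.

[7] E. Kalai and M. Smorodinsky. Other solutions to Nash's bargaining problem. *Econometrica*, 43(3):513–518, 1975.

[8] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt III. Bicriteria network design problems. *Journal of Algorithms*, 28(1):142–171, 1998.

[9] G. Mavrotas. Effective implementation of the $\epsilon$-constraint method in multi-objective mathematical programming problems. *Applied Mathematics and Computation*, 213:455–465, 2009.

[10] R. Nagahisa and M. Tanaka. An axiomatization of the Kalai-Smorodinsky solution when the feasible sets can be finite. *Social Choice and Welfare*, 19:751–761, 2002.

[11] T. L. Nguyen, V. H. Nguyen, and M. H. Nguyen. A Kalai-Smorodinsky approach for bi-objective combinatorial optimization. Manuscript.

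[12] T. K. Ralphs, M. J. Saltzman, and M. M. Wiecek. An improved algorithm for solving biobjective integer programs. *Annals of Operations Research*, 147:43–70, 2006.

[13] E. L. Ulungu and J. Teghem. The two phases method: An efficient procedure to solve bi-objective combinatorial optimization problems. *Foundations of Computing and Decision Sciences*, 20:149–165, 1995.
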